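\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{indentfirst}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{Short proofs for fluid and equilibrium routing\\ in two-queue polling systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a stable polling system in which one server empties two queues in turn, at the same rate and without switch-over times. Waiting costs $c$ per unit time in the queue under service and $d$ in the other queue. Adan, Kulkarni, Lee and Lefeber proved that, for $c>d$, a linear switching curve gives the optimal routing of arrivals in the fluid version of this system. Their proof uses an interchange argument, a reduction to a linear quadratic regulator and a Riccati equation. We obtain the theorem by differentiating one explicit function. The computation covers all initial states and all policies at once, and also yields the minimal cost and the uniqueness of the optimal policy. For the exponential model with observable queues and $c,d>0$, we give a short proof of their theorem that a finite horizon iteration converges to a Nash equilibrium with a monotone switching curve.\\

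\noindent{\it Keywords:} Fluid model; Nash equilibrium; polling system; routing; switching curve; verification argument.\\

\noindent{\it 2020 Mathematics subject classification:} Primary 60K25; Secondary 90B22.
\end{abstract}

\section{Introduction}

Polling systems describe a resource that is shared by several streams of work, such as a machine that makes several products or a channel that carries several sources. Their performance has been analyzed extensively; see Takagi~\cite{T86} for the classical theory and Boon et al.~\cite{BM11} for applications.

Less is known when the arrivals can be routed. Sharafali et al.~\cite{SC04} optimize a static random split of one arrival stream, and Boon et al.~\cite{BW10} let the arrival rates depend on the position of the server. Adan, Kulkarni, Lee and Lefeber~\cite{AKLL} allow the routing to depend on the queue lengths as well. Their model has two queues, exhaustive service and no switch-over times. Waiting costs $c$ per unit time in the queue under service (the busy queue) and $d$ in the other one (the idle queue). They prove two switching curve theorems for the stable system:
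\begin{enumerate}
\item[i.] {\em Social optimum in the fluid model.} If $c>d$, it is optimal to feed the idle queue as long as it holds less than $\alpha$ times the content of the busy queue, where $\alpha$ is an explicit function of the load \cite[Theorem 6.4 and Remark 6.5]{AKLL}.
\item[ii.] {\em Individual optimum in the exponential model.} For positive costs, a finite horizon iteration converges to a Nash equilibrium, and this equilibrium has a non-decreasing switching curve \cite[Theorems 5.2--5.6]{AKLL}.
\end{enumerate}
We know of no proofs other than the original ones. The first theorem is our main subject, but we give complete proofs of both, using no result of \cite{AKLL}.

The original proof of the fluid theorem has five steps. An interchange argument restricts the class of policies. The cost per cycle is then rewritten to give a constrained linear quadratic regulator. This is solved by means of the algebraic Riccati equation, and the solution is translated into a switching curve. Finally, general initial states are handled by extending trajectories backwards in time. We replace all five steps by one identity, which writes the cost of any policy as a constant plus the integral of a nonnegative penalty. The penalty vanishes precisely when the switching curve is obeyed. This type of argument is the standard verification method of optimal control, see Bertsekas~\cite{B05}; for optimal control and value functions of fluid networks, see Avram et al.~\cite{ABR95} and Meyn~\cite{M05}. Our contribution is the explicit function that makes it work for the polling system.

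Our proof of the equilibrium theorem stays closer to the original. The iteration is that of \cite{AKLL}, and so is the idea of combining concavity with a downward induction. Propagating inequalities through such an iteration is a classical technique, surveyed by Koole~\cite{K06}. We replace three monotonicity inequalities by a single comparison, avoid a second moment estimate, and read off concavity from a linear recurrence. We also remove a boundary case whose treatment in \cite{AKLL} has a gap; see Remark~\ref{rem:gap}.

Section~\ref{sec:mod} describes the model. The fluid theorem is proved in Section~\ref{sec:fluid} and the equilibrium theorem in Section~\ref{sec:nash}; these sections are independent. Section~\ref{sec:num} contains an example and conclusions.

\section{Polling Model}\label{sec:mod}

Customers arrive in a Poisson stream of rate $\lambda>0$, and each is placed in one of two queues. Service times are independent and exponential with rate $\mu$, and $\rho=\lambda/\mu<1$. The server works at the busy queue, in order of arrival, until that queue is empty. It then moves instantly to the other queue, so that the busy and idle queues exchange roles. A customer pays $c$ per unit time in the busy queue and $d$ per unit time in the idle queue. We always list the content of the busy queue first.

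\section{Fluid Model}\label{sec:fluid}

In the fluid model, arrivals and services are deterministic flows with rates $\lambda$ and $\mu$. A policy is a measurable function $r$ with values in $[0,\lambda]$, where $r(t)$ is the rate of flow into the idle queue at time $t$. The contents $(x(t),y(t))$ of the busy and idle queue start from any $x_0>0$, $y_0\ge0$. During a visit of the server they satisfy
\begin{equation}\label{eq:dyn}
x'=-(\mu-\lambda)-r,\qquad y'=r .
\end{equation}
The visit ends when $x$ reaches zero, and the state then switches from $(0,y)$ to $(y,0)$.

Under every policy the total content $z=x+y$ falls at rate $\mu-\lambda$. It reaches zero at time $T=(x_0+y_0)/(\mu-\lambda)$, after which the system stays empty. For $t<T$ there are only finitely many switches in $[0,t]$, because each of them starts a visit of length at least $z(t)/\mu$. The cost of policy $r$ is
\begin{equation}\label{eq:cost}
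C(r)=\int_0^T(cx+dy)\,\mathrm{d}t=\frac{c(x_0+y_0)^2}{2(\mu-\lambda)}-(c-d)\int_0^T y\,\mathrm{d}t .
\end{equation}
We consider the case $c>d$, in which the area under $y$ has to be maximized.

The slope of the switching curve in \cite{AKLL} is
\[
\alpha=\frac{2\rho}{-1+\rho+\sqrt{(1-\rho)(1+3\rho)}} .
\]
Put $\gamma=1/\alpha$ and $\beta=1-\gamma$. By the quadratic formula, $\gamma$ is the positive root of $\rho\gamma^2=(1-\rho)(1-\gamma)$. Thus $0<\beta<1$ and
\begin{equation}\label{eq:gam}
\lambda\gamma^2=(\mu-\lambda)\beta .
\end{equation}
Let $s=x-\gamma y$, so that $s>0$ means $y<\alpha x$. Write $s^+=\max(s,0)$ and $s^-=\max(-s,0)$, and define
\[
V(x,y)=xy+\frac{\beta}{2}\left(y^2+(s^+)^2\right).
\]
The next lemma is the only computation that we need.

\begin{lemma}\label{lem:id}
For every policy $r$,
\begin{equation}\label{eq:id}
(\mu-\lambda)\int_0^T y\,\mathrm{d}t=V(x_0,y_0)-\int_0^T\left(\gamma^2(\lambda-r)s^++rs^-\right)\mathrm{d}t .
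\end{equation}
\end{lemma}

\begin{proof}
The function $V$ is continuously differentiable, with $V_x=y+\beta s^+$ and $V_y=x+\beta y-\beta\gamma s^+$. Since $\beta=1-\gamma$,
\[
V_y-V_x=s-(1-\gamma^2)s^+=\gamma^2s^+-s^- .
\]
Hence, by \eqref{eq:dyn} and \eqref{eq:gam}, we have almost everywhere during a visit
\[
\frac{\mathrm{d}}{\mathrm{d}t}V(x,y)=-(\mu-\lambda)V_x+r(V_y-V_x)
=-(\mu-\lambda)y-\gamma^2(\lambda-r)s^+-rs^- .
\]
A switch does not change $V$, because $V(0,y)=\beta y^2/2=V(y,0)$. So we may integrate over $[0,t]$ for any $t<T$. Letting $t\uparrow T$, where $V(x(t),y(t))\to V(0,0)=0$, gives \eqref{eq:id}.
\end{proof}

The optimal policy can now be read off.

\begin{theorem}\label{th:fluid} {\bf (Optimal Fluid Policy)}
Let $c>d$. From every initial state, it is optimal to send all arriving fluid to the idle queue when
\[
y(t)<\alpha x(t),
\]
and all of it to the busy queue otherwise. Every optimal policy agrees with this one almost everywhere on $[0,T]$, and the minimal cost is
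\[
\frac{c(x_0+y_0)^2-2(c-d)V(x_0,y_0)}{2(\mu-\lambda)} .
\]
\end{theorem}

\begin{proof}
Since $0\le r\le\lambda$, the last integral in \eqref{eq:id} is nonnegative. It is zero if and only if, almost everywhere, $r=\lambda$ when $s>0$ and $r=0$ when $s<0$. By \eqref{eq:dyn}, $s$ is strictly decreasing during each visit, whatever the policy. So exactly one policy, up to a null set, meets this condition: in each visit, use $r=\lambda$ as long as $s>0$, and $r=0$ from then on. This is the stated policy, and the theorem follows from \eqref{eq:cost}.
\end{proof}

\begin{remark}
{\rm
The geometric decay found in \cite[Theorem 6.3]{AKLL} follows as well. In a visit that starts from $(a,0)$, the optimal policy moves the state along $y=\rho(a-x)$ until $x=\gamma y$, and then keeps $y$ fixed. The next visit therefore starts with content $\rho a/(1+\rho\gamma)$, which equals $\beta a$ by \eqref{eq:gam}. So the decay factor and the slope are related by $\beta=1-1/\alpha$.
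}
\end{remark}

\begin{remark}
{\rm
To guess $V$, one asks what $(\mu-\lambda)\int y\,\mathrm{d}t$ should be under a linear switching curve. If $s\le0$, the rest of the current visit contributes $xy$, and by scaling the later visits contribute a multiple of $y^2$. For $s>0$ we add a multiple of $s^2$, which preserves differentiability. The condition $V(0,y)=V(y,0)$ forces the two coefficients to be equal.
}
\end{remark}

\section{Smart Customer Population}\label{sec:nash}

We return to the exponential model and assume $c,d>0$. Each arrival sees the state $(i,j)$ and minimizes her own expected waiting cost. A decision function $f$ assigns to each state with $i\ge1$, $j\ge0$ the choice $B$ (busy queue) or $I$ (idle queue). Let $\tau_f(i,j)$ be the mean time needed to empty the busy queue from $(i,j)$ when all arrivals follow $f$. An arrival in $(i,j)$ expects to pay $ci/\mu$ if she chooses $B$, and $d\tau_f(i,j+1)+cj/\mu$ if she chooses $I$. As in \cite{AKLL}, we call $f$ individually optimal, or a Nash equilibrium, if
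\begin{equation}\label{eq:nash}
f(i,j)=B\quad\Leftrightarrow\quad ci/\mu<d\tau_f(i,j+1)+cj/\mu .
\end{equation}

The iteration of \cite{AKLL} starts from $\tau_0(i,j)=i/\mu$. It sets $\tau_n(0,j)=0$ and, for $i\ge1$,
\begin{align}
\delta_n(i,j)&=\begin{cases}(i+1,j)&\text{if } ci/\mu<d\tau_n(i,j+1)+cj/\mu,\\ (i,j+1)&\text{otherwise,}\end{cases}\label{eq:del}\\
(\lambda+\mu)\tau_{n+1}(i,j)&=1+\mu\tau_n(i-1,j)+\lambda\tau_n(\delta_n(i,j)).\label{eq:tau}
\end{align}
The first coordinate of $\delta_n(i,j)$ is $i$ or $i+1$, so substitution in \eqref{eq:tau} shows inductively that
\begin{equation}\label{eq:bd}
\frac{i}{\mu}\le\tau_n(i,j)\le\frac{i}{\mu-\lambda}.
\end{equation}
Write $(i,j)\preceq(k,l)$ if $i\le k$ and $i+j\le k+l$. The following lemma compares states and horizons at the same time.

\begin{lemma}\label{lem:cmp}
If $(i,j)\preceq(k,l)$, then $\tau_n(i,j)\le\tau_{n+1}(k,l)$ for all $n\ge0$.
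\end{lemma}

\begin{proof}
For $n=0$, and for $i=0$, this follows from \eqref{eq:bd}. Assume it for $n$ and all ordered pairs of states, and let $i\ge1$. By \eqref{eq:tau}, it holds for $n+1$ provided that
\[
(i-1,j)\preceq(k-1,l)\quad\text{and}\quad\delta_n(i,j)\preceq\delta_{n+1}(k,l).
\]
The first relation is clear. In the second, both totals grow by one. It can therefore fail only if $i=k$ and the arrival on the left chooses $B$ while the one on the right chooses $I$. But $i=k$ gives $j\le l$, and hence $\tau_n(i,j+1)\le\tau_{n+1}(k,l+1)$. By \eqref{eq:del}, the choice $B$ on the left then forces $B$ on the right.
\end{proof}

\begin{theorem}\label{th:conv} {\bf (Convergence to a Nash Equilibrium)}
Let $c,d>0$. The pointwise limits $\tau=\lim\tau_n$ and $\delta=\lim\delta_n$ exist. Put $f^*(i,j)=B$ if $\delta(i,j)=(i+1,j)$, and $f^*(i,j)=I$ otherwise. Then $\tau=\tau_{f^*}$, and $f^*$ is individually optimal.
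\end{theorem}

\begin{proof}
By Lemma~\ref{lem:cmp} and \eqref{eq:bd}, $\tau_n$ increases to a finite limit $\tau$. The strict inequality in \eqref{eq:del} holds for all large $n$ if it holds for $\tau$, and for no $n$ otherwise. Thus $\delta$ exists and is given by \eqref{eq:del} with $\tau$ in place of $\tau_n$, and
\begin{equation}\label{eq:lim}
(\lambda+\mu)\tau(i,j)=1+\mu\tau(i-1,j)+\lambda\tau(\delta(i,j)),\qquad i\ge1 .
\end{equation}
To obtain \eqref{eq:nash}, it remains to show that $\tau=\tau_{f^*}$. Run the system from $(i,j)$ under $f^*$, and stop it when the busy queue is empty. Let $K$ be the number of events (arrivals and departures) until then, and $S_m$ the state after $\min(K,m)$ events. Iterating \eqref{eq:lim} gives
\[
\tau(i,j)=\frac{E\min(K,m)}{\lambda+\mu}+E\tau(S_m),
\]
so $EK<\infty$. Each customer in the busy queue of $S_m$ needs one more event to leave. Hence \eqref{eq:bd} gives $0\le E\tau(S_m)\le E(K-m)^+/(\mu-\lambda)\to0$, and $\tau(i,j)=EK/(\lambda+\mu)=\tau_{f^*}(i,j)$.
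\end{proof}

The last theorem describes the shape of this equilibrium.

\begin{theorem}\label{th:curve} {\bf (Equilibrium Switching Curve)}
Let $c,d>0$. For all $i\ge1$ and $j\ge0$, the equilibrium $f^*$ of Theorem~\ref{th:conv} has the following properties.
\begin{enumerate}
\item[i.] If $i\le j$, then $f^*(i,j)=B$.
\item[ii.] If $f^*(i,j)=B$, then $f^*(i,j+1)=B$.
\item[iii.] If $f^*(i,j)=B$, then $f^*(k,j)=B$ for $1\le k\le i$.
\end{enumerate}
Hence there is a non-decreasing function $h$, with $h(i)<i$, such that $f^*(i,j)=B$ if and only if $j>h(i)$.
\end{theorem}

\begin{proof}
For $i,j\ge0$ let
\[
D(i,j)=d\tau(i,j+1)+c(j-i)/\mu .
\]
For $i\ge1$, we have $f^*(i,j)=B$ if and only if $D(i,j)>0$. Part i holds because $\tau(i,j+1)>0$. Part ii holds because $\tau$ is non-decreasing in $j$, by Lemma~\ref{lem:cmp}.

For part iii, fix $i$ and use downward induction on $j$. Part i covers $j\ge i$. Suppose that the claim holds for $j+1$ and that $f^*(i,j)=B$. By part ii and the induction hypothesis, $f^*(k,j+1)=B$ for $1\le k\le i$. For $e(k)=k/(\mu-\lambda)-\tau(k,j+1)$, equation \eqref{eq:lim} then reads
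\[
\lambda\left(e(k+1)-e(k)\right)=\mu\left(e(k)-e(k-1)\right),\qquad 1\le k\le i .
\]
Here $e(0)=0$, and $e(1)\ge0$ by \eqref{eq:bd}, so the increments $e(k+1)-e(k)=\rho^{-k}e(1)$ are non-decreasing. Thus $e$ is convex, and $D(\cdot,j)$ is concave, on $\{0,\dots,i\}$. Since $D(0,j)=cj/\mu\ge0$, we get $D(k,j)\ge(k/i)D(i,j)>0$ for $1\le k\le i$.

For the final assertion, take $h(i)=\min\{j\ge0:f^*(i,j)=B\}-1$.
\end{proof}

\begin{remark}\label{rem:gap}
{\rm
The proof of \cite[Theorem 5.6]{AKLL} interpolates between $k=1$ and $k=i$, and so needs a separate argument for the state $(1,0)$. That argument uses $\tau(2,1)\ge2/(\mu-\lambda)$, although only the reverse inequality has been established there. Interpolating from $k=0$ makes the step unnecessary.
}
\end{remark}

\section{Numerical Example and Conclusions}\label{sec:num}

Take $\lambda=0.3$, $\mu=0.7$, $c=6$ and $d=1$, as in \cite{AKLL}. Equation \eqref{eq:gam} becomes $3\gamma^2+4\gamma-4=0$, so that $\gamma=2/3$, $\alpha=3/2$ and $\beta=1/3$. In the fluid model started from $(1,0)$, the optimal policy feeds the idle queue until the state is $(2/9,1/3)$, and the second visit starts from $(1/3,0)$. Since $V(1,0)=1/6$, the minimal cost is $65/12$. Sending all fluid to the busy queue costs $15/2$.

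The optimality of the linear switching curve in the fluid model thus rests on two properties of $V$: it is unchanged when the server switches, and it falls at rate at least $(\mu-\lambda)y$ under every policy, with equality under the linear rule. Our results do not determine the socially optimal policy of the exponential model, for which a switching curve is observed numerically in \cite{AKLL}.

\end{document}
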